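# Using a single deletion rule to solve lot-sizing type dynamic programs with given coefficients

Claude

*Autonomous unpublished manuscript*

**Abstract:** Van Hoesel, Wagelmans and Moerman proved that a class of dynamic programs, which includes the recursion of the economic lot-sizing problem, can be solved in $O(n\log n)$ time when the coefficients are given beforehand. We give a short, self-contained proof under the same assumption. The range of indices is halved repeatedly, and one deletion rule ensures that a block of $k$ indices inherits at most $k$ candidate predecessors. No envelope, intersection point or search tree is used. We compare the argument with the simplest earlier proof known to us, which uses the Li Chao tree.

**Keywords:** Dynamic programming; Lot-sizing; Divide-and-conquer; Matrix searching

## 1. Introduction

A dynamic program in which every state may follow every earlier state takes quadratic time if all transitions are inspected. The algorithm of Wagner and Whitin [9] for the economic lot-sizing problem (ELS) is of this kind. Aggarwal and Park [2], Federgruen and Tzur [4] and Wagelmans et al. [8] showed that $O(T\log T)$ time suffices for $T$ periods. Van Hoesel et al. [7] then isolated a general recursion behind these results. Their main theorem [7, Theorem 1] solves it in $O(n\log n)$ time, for arbitrary coefficients that are given beforehand.

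The proof in [7] keeps the lower envelope of a growing set of lines in a 2-3 tree. The approach of [2] halves the range of indices and calls a matrix searching algorithm at every split. The simplest proof that we know of stores the lines in a Li Chao tree; see Li [6] and, for a very concise account, Fernández Goycoolea et al. [5, Lemma 4.3].

Our aim is to prove the theorem without maintaining any structure that has to be searched. We use the fact that the minima at $k$ points are attained by at most $k$ lines. When a block of indices has been halved down to a single index, only one line is left, and that line is optimal.

The ingredients are not ours. The deletion rule is the step REDUCE of Aggarwal et al. [1], and halving the indices is the strategy of [2]. Shrinking the inherited data to the size of the current block is an idea that Eppstein [3] used for offline minimum spanning trees. Our contribution is the observation that the halving and the deletion rule are enough, so that the rest of the matrix searching algorithm can be dropped. We have not seen this combination elsewhere.

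Section 2 contains the algorithm and the complete proof. Section 3 applies the result to ELS, and Section 4 compares the proof with the earlier ones. Concluding remarks follow in Section 5.

## 2. A deletion technique for dynamic programs

The recursion to be solved is

$$G(0):=0,\qquad G(i):=A_i+\min_{0\le j<i}\{G(j)+B_j+C_iD_j\},\quad 1\le i\le n. \tag{1}$$

As in [7], the coefficients are real numbers given beforehand, and an arithmetic operation or comparison takes constant time. Nothing is assumed about their signs or their order, and ties are allowed. With the lines

$$m_j(x)=G(j)+B_j+D_jx$$

of [7], the recursion reads $G(i)=A_i+\min_{j<i}m_j(C_i)$.

### 2.1. The deletion rule

Suppose that we have points $x_1\le\dots\le x_k$, with $k\ge1$, and a list of lines in order of non-increasing slope. By $\ell_h$ we always mean the $h$-th line of the current list. To *prune* the list, put $h:=1$ and repeat the following as long as there are more than $k$ lines.

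> If $h\le k$ and $\ell_h(x_h)<\ell_{h+1}(x_h)$, increase $h$ by one. Otherwise delete $\ell_h$ and put $h:=\max\{h-1,1\}$.

**Lemma 1** (cf. [1]). *Let $k\ge 1$ points and $r\ge1$ lines be ordered as above. Pruning takes $O(r)$ time, leaves at most $k$ lines, and does not change the minimum of the lines at any of the points.*

**Proof.** Throughout, $\ell_p(x_p)<\ell_{p+1}(x_p)$ for all $p<h$. Indeed, $h$ advances only after this test, and it steps back when a line is deleted. By the order of the slopes, each difference $\ell_p-\ell_{p+1}$ is a non-decreasing function. Hence, when $\ell_h$ is deleted,

- $\ell_{h-1}<\ell_h$ holds at $x_{h-1}$, and therefore at $x_1,\dots,x_{h-1}$ (if $h>1$);
- $\ell_{h+1}\le\ell_h$ holds at $x_h$, and therefore at $x_h,\dots,x_k$ (if $h\le k$).

These two ranges cover all the points, so no minimum changes.

If $r\le k$, nothing is done. Otherwise there are $r-k$ deletions. Since $h$ never exceeds $k+1$ and drops by at most one per deletion, it advances at most $k+(r-k)=r$ times. In a doubly linked list each move takes constant time. □

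### 2.2. The algorithm

A *block* is a set $I=\{a,\dots,b\}\subseteq\{1,\dots,n\}$ of consecutive indices. A *candidate list* for $I$ is a list $S$ of at most $|I|$ of the lines $m_0,\dots,m_{a-1}$, in order of non-increasing slope, such that

$$\min_{m\in S}m(C_i)=\min_{0\le j<a}m_j(C_i)\quad\text{for all } i\in I. \tag{2}$$

A block $I$ with candidate list $S$ is solved as follows.

*Step 1.* If $I=\{i\}$, then $S$ consists of one line $m_j$. Put $G(i):=A_i+m_j(C_i)$ and return. Otherwise split $I$ into its first half $I'$ and its second half $I''$, with sizes differing by at most one.

*Step 2.* Prune a copy of $S$ at the points $C_i$, $i\in I'$. Solve $I'$ with the resulting list.

*Step 3.* Merge the lines $m_j$, $j\in I'$, into $S$, and prune at the points $C_i$, $i\in I''$. Solve $I''$ with the resulting list.

We start with the block $\{1,\dots,n\}$ and the candidate list $(m_0)$.

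**Theorem 2.** *For arbitrary real coefficients given beforehand, recursion (1) can be solved in $O(n\log n)$ time.*

**Proof.** We show by induction on $|I|$ that the algorithm computes $G(i)$ for all $i\in I$, provided that $G(0),\dots,G(a-1)$ are known and $S$ is a candidate list for $I$.

For $I=\{i\}$ we have $a=i$, so this is immediate from (2). For a larger block, $S$ satisfies (2) for $I'$, because $I'$ also starts at $a$. By Lemma 1, pruning turns $S$ into a candidate list for $I'$. Thus Step 2 determines $G(j)$, and with it $m_j$, for all $j\in I'$. Including these lines in both minima of (2) gives (2) for $I''$. Pruning again yields a candidate list, so Step 3 completes the block.

For the running time, sort the indices once by $C_i$ and once by $D_i$ (taking $D_n:=0$). Each block is handed down in both orders, and one scan of each order provides it for the two halves. The lists that are copied, merged and pruned in a block of size $k$ have at most $2k$ lines. The time for such a block therefore satisfies

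$$t(k)\le t(\lceil k/2\rceil)+t(\lfloor k/2\rfloor)+O(k),$$

which gives $t(n)=O(n\log n)$. □

The line that is left in Step 1 identifies a minimizing index $j$ in (1). The memory used is $O(n)$, since the sizes of the active blocks decrease geometrically.

## 3. Application to ELS

The second recursion treated in [7] is

$$G(0):=0,\qquad G(i):=a_i+\min_{0\le j<i}\{G(j)+b_j+c_i(d_i-d_j)\},\quad 1\le i\le n. \tag{3}$$

As noted there, it is the case $A_i=a_i+c_id_i$, $B_j=b_j$, $C_i=-c_i$, $D_j=d_j$ of (1).

Now consider ELS with $T$ periods and positive demands. Let $q_t$ be the total demand of periods $1,\dots,t$, with $q_0=0$. Let $f_t$ be the set-up cost of period $t$, and let $r_t$ be its unit production cost plus the unit holding costs of periods $t,\dots,T$. The forward recursion of [7, Section 3.1] is

$$F(0):=0,\qquad F(t):=\min_{0\le j<t}\{F(j)+f_{j+1}+r_{j+1}(q_t-q_j)\},\quad 1\le t\le T. \tag{4}$$

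This is (1) with $A_t=0$, $B_j=f_{j+1}-r_{j+1}q_j$, $C_t=q_t$ and $D_j=r_{j+1}$. These coefficients can be computed in linear time, so Theorem 2 gives the following known bounds.

**Corollary 3.** *If all data are given beforehand, recursion (3) can be solved in $O(n\log n)$ time and recursion (4) in $O(T\log T)$ time.*

## 4. Comparison with earlier proofs

The table lists what each proof has to set up and verify.

| Proof | Framework | Operations to be verified |
|---|---|---|
| Van Hoesel et al. [7] | Lower envelope in a 2-3 tree | Locating a point; locating a slope; intersecting, deleting and adding segments; rebalancing |
| Aggarwal and Park [2] | Sorting; halving the indices | Matrix searching: deletion, a second recursion on alternate rows, and filling in the other rows |
| Li Chao tree [5, 6] | Sorting; a tree on the $C_i$ with a line in each node | Insertion, with exchange and rerouting of lines; query along a path |
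| Section 2 | Sorting; halving the indices | Deletion |

Our proof uses a proper subset of the ingredients of [2]. There, all minima of a rectangular array are computed at each split. Here it is enough to shorten the list, because the halving that is already under way eventually isolates every minimum.

The closest competitor is the Li Chao tree. A new line enters at the root. At each node, the line that is lower at the node's point stays, and the other moves to the side on which it may still be lower. A second procedure takes the minimum along the search path of $C_i$. One must show that every search path contains an optimal line, and that this remains true when later insertions displace lines from their nodes.

Section 2 has one operation in place of these two, and no stored structure whose correctness must survive later updates. Condition (2) is checked once for each block, when its list is made. It is in this sense that we regard the proof as simpler. We do not claim a gain in length over the condensed account in [5]. We also need the order of the slopes and the short count in Lemma 1, which the Li Chao tree avoids.

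## 5. Summary and concluding remarks

We have reproved Theorem 1 of [7] for arbitrary given coefficients, using only sorting, merging and one deletion rule. The only fact about lines that is needed is that the difference of two of them is monotone.

Two supplements to the theorem in [7] are not reproved here. One is the linear time bound for monotone $C_i$ and $D_j$. The other is the remark that the coefficients may be supplied only when they are needed. Our algorithm requires the $C_i$ in advance, as does the Li Chao tree for arbitrary real data. When the $C_i$ are revealed one at a time, the envelope technique of [7] remains the appropriate tool.
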